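# When Do Linear Leaps Work? A Spectral Law for Extrapolating Exact Diffusion Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free samplers such as LEAP skip a network call by predicting its output as a linear combination of earlier outputs. We study this prediction along the exact probability-flow trajectories of an arbitrary finite-variance distribution. Its mean squared error, integrated over log-noise levels, is governed by one measure $\omega$, a weighted distribution of the eigenvalues of the denoiser's Jacobian. If any uniformly Lipschitz predictor, linear or not, has error $O(h^{1+\alpha})$ at all step sizes $h\le1$, then $\omega$ has tail $O(c^{-\alpha})$. Conversely, for $\alpha\in(0,2]\cup\{4,6,\dots\}$, the $\alpha$-th moment of $\omega$ gives this rate for a linear predictor with fixed coefficients. For non-integer $\alpha<2$ the tail bound suffices, so the characterization is exact. All constants are independent of the dimension and the data. In particular, linear leaps attain every order uniformly over a family of distributions if and only if every normalized moment of $\omega$ is bounded over that family.

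## 1 Introduction

Deterministic diffusion samplers produce very regular trajectories [2, 3]. LEAP [1] exploits this regularity. It regresses the next model output on a few previous outputs, reuses the coefficients for every sample, and skips the predicted evaluations. On Stable Diffusion 3.5, three previous scores span the next one up to a relative error of 4–5%.

The theory in [1] considers Gaussian mixtures and confines each trajectory to the span of the means and one further direction. This justifies a window as long as the rank of the means, while the method uses a window of five. General regularity estimates [4, 5, 6] do not explain the gap, because the step sizes they allow shrink with the dimension even for standard Gaussian or bounded product data. Two questions therefore remain. Which property of the data makes the next output linearly predictable? Could a nonlinear predictor do substantially better?

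We answer both at the level of rates, for exact denoisers along exact trajectories. The relevant property is the upper tail of the spectrum of the denoiser's Jacobian. A Jacobian may have arbitrarily many moderate eigenvalues without harming prediction. Eigenvalues above the inverse step size harm every predictor in our Lipschitz class.

Our contributions are the following.

- **Necessity.** For every $\alpha>0$, a rate $h^{1+\alpha}$ for any uniformly Lipschitz predictor forces a spectral tail of order $\alpha$. The predictor may also read the current state with Lipschitz constant $O(1/h)$.
- **Sufficiency.** For $\alpha\in(0,2]\cup\{4,6,\dots\}$, one spectral moment gives that rate for a linear leap. No uniform Lipschitz bound or bound on higher derivatives of the score is assumed.
- **Optimality for each distribution.** For non-integer $\alpha<2$, the linear and nonlinear rate constants agree up to a constant factor. For the other exponents above and bounded data, they agree up to a factor $O(\log 2d)$ and a term exponentially small in $d$.

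## 2 Preliminary

***Diffusion Models.*** Let $X\in\mathbb R^d$ have variance $S=\mathbb E|X-\mathbb EX|^2<\infty$, and let $Z\sim\mathcal N(0,I)$ be independent of $X$. We write the noise level as $\sigma=e^{-\tau}$, $\tau\in\mathbb R$, so that generation runs forward in $\tau$. With the denoiser $D(x,\sigma)=\mathbb E[X\mid X+\sigma Z=x]$, the probability flow ODE is
$$\dot x_\tau=D(x_\tau,\sigma)-x_\tau,\qquad x_\tau\sim X+\sigma Z .$$
Variance-preserving and Gaussian flow-matching models reduce to this form by rescaling [2]. Along a trajectory, the output and its Jacobian are
$$m_\tau=D(x_\tau,\sigma),\qquad H_\tau=\nabla_xD(x_\tau,\sigma)=\sigma^{-2}\operatorname{Cov}(X\mid X+\sigma Z=x_\tau)\succeq0 .$$

***Jacobian Spectrum.*** Define a measure $\omega$ on $(0,\infty)$ by
$$\int f\,d\omega=\int_{\mathbb R}\sigma^2\,\mathbb E\operatorname{tr}\big[H_\tau^2f(H_\tau)\big]\,d\tau .$$
The denoising error $\mathrm{mmse}(\tau)=\sigma^2\mathbb E\operatorname{tr}H_\tau$ decreases from $S$ to $0$ with derivative $-2\sigma^2\mathbb E\operatorname{tr}H_\tau^2$ [7, 8]. Hence $\omega$ has mass $S/2$. It sorts the variance of the data by the eigenvalue at which that variance is resolved. For $\alpha>0$ put
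$$\Omega(c)=\omega((c,\infty)),\qquad \mathcal T_\alpha=S+\sup_{c>0}c^\alpha\Omega(c),\qquad \mathcal M_\alpha=\int(1+\lambda)^\alpha\,d\omega(\lambda).$$

***Predictors.*** Fix a window $r\ge1$ and a bound $W\ge1$. For $0<h\le1$ and a class $\star$ of maps $\Phi$, define
$$\mathrm{Err}^\star(h)=\int_{\mathbb R}\inf_{\Phi\in\star}\mathbb E\big|m_\tau-\Phi(x_\tau,m_{\tau-h},\dots,m_{\tau-rh})\big|^2d\tau,\qquad \mathcal R^\star_\alpha=S+\sup_{0<h\le1}\frac{\mathrm{Err}^\star(h)}{h^{1+\alpha}} .$$
The predictor may thus depend on the distribution, on $\tau$ and on $h$. We compare four classes.

- **poly:** the single map $\sum_{j=1}^r(-1)^{j+1}\binom rj m_{\tau-jh}$.
- **leap:** all maps $\sum_jw_jm_{\tau-jh}$ with $|w_j|\le W$. This is LEAP's population regression for the denoiser output, with a coefficient bound in place of its ridge penalty.
- **net:** all $(W/h)$-Lipschitz functions of $x_\tau$ alone.
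- **any:** all $\Phi$ with $|\Phi(x,a)-\Phi(x',a')|\le\frac Wh|x-x'|+W\sum_j|a_j-a_j'|$.

## 3 Methodology

### 3.1 The Spectral Law of Trajectory Prediction

Throughout, $C$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $\alpha$, $k$, $r$ and $W$. Let $\mathcal J=(0,2]\cup\{4,6,8,\dots\}$. Full proofs are in Appendix A.

**Theorem 3.1 (Spectral law).** *Let $X$ have any finite-variance distribution in any dimension.*

*(i) For every $\alpha>0$, $r\ge1$ and $W\ge1$,*
$$\mathcal T_\alpha\le C\,\mathcal R_\alpha^{\rm any}.$$

*(ii) Let $\alpha\in\mathcal J$, $r\ge\lceil\alpha/2\rceil+1$ and $W\ge W_0(r)$, where $W_0(r)$ depends only on $r$. For $\star\in\{\mathrm{leap},\mathrm{net}\}$,*
$$\mathcal R_\alpha^{\rm any}\le\mathcal R_\alpha^\star\le\mathcal R_\alpha^{\rm poly}\le C\,\mathcal M_\alpha .$$

*(iii) If moreover $\alpha\in(0,1)\cup(1,2)$, then $\mathcal M_\alpha$ can be replaced by $\mathcal T_\alpha$ in (ii).*

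*Proof sketch.* Each time derivative of $m_\tau$ is the weighted divergence of a matrix polynomial in $H,\dot H,\ddot H,\dots$. Its spatial gradient is another such polynomial. An energy identity then bounds $H^{(k)}$ by products of lower derivatives, and interpolation reduces these to a power of $H$. Only matrices occur in this argument, so Schatten-norm inequalities keep the constants free of $d$.

For (i), we test the prediction error against the divergence of a spectral cutoff of $H_\tau$. To match a large eigenvalue, a Lipschitz predictor must inherit it from an earlier output. But the gradient of an earlier output is damped in exactly the directions where $H_\tau$ is large. ∎

**Remark.** $\mathrm{Err}^{\rm net}(h)$ is the least excess denoising loss of a $(W/h)$-Lipschitz network. The theorem therefore ties predictability in time to approximability in space.

### 3.2 Optimality of Linear Leaps and Low-Dimensionality

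**Corollary 3.2 (Optimality).** *In the setting of Theorem 3.1(ii), if $\alpha\in(0,1)\cup(1,2)$, then $\mathcal R_\alpha^{\rm poly}\le C\mathcal R_\alpha^{\rm any}$. For every $\alpha\in\mathcal J$, if $|X|\le\rho$ almost surely, then*
$$\mathcal R_\alpha^{\rm poly}\le C\big(\mathcal R_\alpha^{\rm any}\log(2d)+\rho^2e^{-d}\big).$$

**Corollary 3.3 (Prediction at every order).** *Consider any family of distributions with $0<S<\infty$, of arbitrary dimensions. The following are equivalent.*

1. *For each $\alpha>0$, some $r$ makes $\mathcal R_\alpha^{\rm poly}/S$ bounded over the family.*
2. *For each $\alpha>0$, some $r$ and $W$ make $\mathcal R_\alpha^{\rm any}/S$ bounded over the family.*
3. *For each $\alpha>0$, $\mathcal M_\alpha/S$ is bounded over the family.*

**Corollary 3.4 (Low-dimensionality).** *Let $k,n\ge1$ be integers and let $J$ be an interval of length $T$. Each trajectory has a linear subspace $\mathcal S$ of dimension at most $(k+2)n$ such that*
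$$\mathbb E\int_J\operatorname{dist}(x_\tau,\mathcal S)^2\,d\tau\le C\,(T/n)^{2k+3}\mathcal M_{2k}.$$

**Remark.** Corollary 3.2 compares suprema over step sizes, so fitted coefficients can still win at a given $h$. Within its range, data-independent coefficients already attain the rate. This is consistent with the transfer of coefficients across models reported in [1].

## 4 Examples

**Proposition 4.1.** *Let $\alpha>0$.*

*(a) Every log-concave distribution has $\mathcal M_\alpha\le2^\alpha S$.*

*(b) Every finite mixture $\sum_i\pi_i\mathcal N(\mu_i,\sigma_0^2I)$ with $\sigma_0\ge0$ and $\pi_{\min}=\min_i\pi_i>0$ has $\mathcal M_\alpha\le CS\log^\alpha(e/\pi_{\min})$.*

*(c) If $\mathrm{mmse}$ drops by $\Delta>0$ over a $\tau$-interval of length $\ell$, then $\mathcal T_\alpha\ge\frac\Delta4\big(\frac{\Delta}{4\ell S}\big)^\alpha$.*

By (a), a window of $k+1\ge2$ outputs has error at most $C_kSh^{2k+1}$ on all log-concave data, without any smoothness or conditioning assumption. Part (b) covers the model of [1], at the cost of a factor $\log^{2k}(e/\pi_{\min})$. The rank and size of the means do not enter the bound on the error relative to $S$.

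Part (c) applies to sharp transitions such as the collapse studied in [9]. If a fixed fraction of the variance is resolved in intervals of vanishing length, then no Lipschitz predictor has a uniform rate $Sh^{1+\alpha}$, for any $\alpha>0$.

## 5 Related Works

***Diffusion sampling dynamics.*** Low-dimensional trajectories were documented in [2]. They have been analysed for Gaussian data [3] and for mixtures with low-rank means [1]. ZEUS [10] advocates two-term extrapolation under a $C^2$ assumption on the trajectory. Theorem 3.1 derives time regularity from the data distribution and supplies a converse.

***Regularity for fast solvers.*** Gatmiry, Chen and Salim [4] bound all time derivatives of the score by powers of the support radius. Gao and Jiao [5] find sharp distribution-free bounds, which necessarily depend on $d$. They also describe dimension-free bounds of Wang and Wang for compactly supported data under a doubling condition. The sampler of [6] adapts its steps to the Frobenius norm of the posterior covariance, which is of order $\sqrt d$ for Gaussian data. For well-conditioned log-concave targets, $d^{o(1)}$ first-order queries suffice [11]. These works give pathwise or end-to-end guarantees, which we do not. Our result is a two-sided description of mean squared prediction error for each distribution.

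***Origins of the tools.*** The measure $\omega$ is a spectral resolution of the MMSE identity used in [7, 8, 12]. The evolution of the posterior covariance, and its use with spectral test functions, come from stochastic localization [13, 14]. Contraction of the rescaled noising flow is known from work on heat-flow transport [15]. The upper bound adapts the classical energy method with Gagliardo–Nirenberg interpolation. The pairing of direct and converse estimates follows the Jackson–Bernstein pattern of approximation theory.

## 6 Conclusion

Along exact trajectories, the rate of score extrapolation is controlled in both directions by the large eigenvalues of the denoiser's Jacobian. Sufficiency at the exact exponent remains open for $\alpha>2$ other than even integers, as does the gap between tails and moments at integer exponents. We have not treated learned or guided denoisers, or the accumulation of errors when predictions are fed back into a solver.

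## A Proofs

### A.1 Notations

Let $p_\tau$ be the density of $Y=e^\tau X+Z$, and put
$$y_\tau=x_\tau/\sigma,\qquad \epsilon=-\nabla\log p_\tau,\qquad v=y-\epsilon .$$
By Tweedie's formula, $\dot y=v$, $m=\sigma v$ and $\nabla v=H=\operatorname{Cov}(Z\mid Y=y)$. Gradients are now taken in $y$, with $(\nabla f)_{ij}=\partial_jf_i$. A dot denotes the derivative along the flow, $\dot f=\partial_\tau f+(\nabla f)v$, and $f^{(k)}$ is its $k$-th iterate.

The field $v$ is smooth, $\mathbb E|v|$ is locally bounded in $\tau$, and $\partial_\tau p+\operatorname{div}(pv)=0$. Under these conditions almost every trajectory exists for all time and $y_\tau\sim p_\tau$ [16, Prop. 8.1.8]. Since $v$ is monotone, for $s\le u$ the backward map $y_u\mapsto y_s$ is globally defined, smooth and 1-Lipschitz. Its Jacobian $R_{s,u}$ satisfies $\|R_{s,u}\|_{\rm op}\le1$.

We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean and Frobenius norms and products. For processes, $(U,V)=\int\mathbb E\langle U_\tau,V_\tau\rangle d\tau$ and $\|U\|^2=(U,U)$. Define the linear contractions
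$$(L_tU)_u=U_{u-t},\qquad (T_tU)_u=U_{u-t}R_{u-t,u}.$$
We write $H=H^{\le c}+H^{>c}$ for the spectral splitting at $c$. Let
$$(\delta B)_i=\sum_j(\epsilon_j-\partial_j)B_{ij},\qquad A=\sum_l(\epsilon_l-\partial_l)\partial_l .$$
Integration by parts with a cutoff gives
$$\mathbb E\langle\delta B,f\rangle=\mathbb E\langle B,\nabla f\rangle\tag{1}$$
for $C^1$ fields with $B,\delta B,f,\nabla f\in L^2(p_\tau)$.

For scalar $g\in C^1$, the map $Q\mapsto g(Q)$ on symmetric matrices is $C^1$. In an eigenbasis of $Q$, its derivative multiplies the entry $(i,j)$ by the divided difference $g[q_i,q_j]$ [17, Thm. V.3.3]. We also use Hölder's inequality for Schatten norms.

### A.2 Structural lemmas

**Lemma A.1 (Evolution identities).** *For smooth fields $f$ and $B$,*
$$(\nabla f)^{\boldsymbol\cdot}=\nabla\dot f-(\nabla f)H,\qquad \dot v=v+\delta H,\qquad (\delta B)^{\boldsymbol\cdot}=\delta(\dot B-BH),$$
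$$\dot H=AH+2H-2H^2,\qquad \partial_uR_{s,u}=-R_{s,u}H_u .$$

*Proof.* The first identity is the chain rule. Applied to $f=y_s$, which is constant in $u$, it gives the last.

The continuity equation reads $\partial_\tau\log p=-\operatorname{tr}H+\langle\epsilon,v\rangle$. Its gradient is $\partial_\tau v=-\nabla\operatorname{tr}H+(I-H)v+H\epsilon$. The tensor $\nabla H$ is fully symmetric, so $\delta H=H\epsilon-\nabla\operatorname{tr}H$. Hence $\dot v=v+\delta H$ and $\dot\epsilon=-\delta H$.

It follows that
$$(\delta B)^{\boldsymbol\cdot}_i=(\delta\dot B)_i-(B\,\delta H)_i+\sum_{j,l}\partial_lB_{ij}H_{lj},$$
and the last two terms equal $-\delta(BH)_i$. Finally, $\nabla\delta H=AH+H(I-H)$ by symmetry, while $\dot H+H^2=\nabla\dot v=H+\nabla\delta H$. ∎

***Integrability.*** Let $\mathcal A$ be the algebra of polynomials in the entries of $\epsilon$ and its spatial derivatives. By Lemma A.1 it is closed under the dot. Its elements are polynomials in the ratios $\partial^\beta p_\tau/p_\tau$, which are conditional expectations of Hermite polynomials of $Z$. All their moments are therefore bounded uniformly in $\tau$. These bounds depend on $d$, and we use them only for finiteness.

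For $\eta>0$ let $w=(e^{2\tau}+\eta e^{-2\tau})^{-1}$. This weight is integrable, $|w'|\le2w$, and $w\uparrow\sigma^2$ as $\eta\downarrow0$. Let $f$ be a $C^1$ function of finitely many elements of $\mathcal A$, with $f$ and its gradient of polynomial growth. Then
$$\int w\,\mathbb E\dot f\,d\tau=-\int w'\,\mathbb Ef\,d\tau.\tag{2}$$
We write $\omega_w$ and $\Omega_w$ for $\omega$ and $\Omega$ with $w$ in place of $\sigma^2$.

**Lemma A.2 (Gradient energy).** *Let $\chi\ge0$ be smooth, nondecreasing and $L$-Lipschitz on $[0,\infty)$. Put $\Gamma=\sum_l\langle\partial_l\chi(H),\partial_lH\rangle$. Then $\Gamma\ge0$, $|\nabla\chi(H)|^2\le L\Gamma$, and*
$$\int w\,\mathbb E\Gamma\,d\tau\le2\int\chi\,d\omega_w .$$
*The same holds with $w=\sigma^2$.*

*Proof.* The pointwise claims hold because the divided differences of $\chi$ lie in $[0,L]$. Let $\Theta(\lambda)=\int_0^\lambda\chi$, so that $0\le\Theta(\lambda)\le\lambda\chi(\lambda)$. By (1) and Lemma A.1,
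$$\mathbb E\Gamma=\mathbb E\langle\chi(H),AH\rangle=\mathbb E(\operatorname{tr}\Theta(H))^{\boldsymbol\cdot}+2\,\mathbb E\operatorname{tr}\big[\chi(H)(H^2-H)\big].$$
Integrate against $w$, and use (2) with $-w'\Theta(\lambda)\le2w\lambda\chi(\lambda)$. The last claim follows by monotone convergence. ∎

Define matrices by $B_0=G_0=H$ and
$$B_{k+1}=\dot B_k+B_kH-B_k,\qquad G_{k+1}=\dot G_k-G_kH-G_k .$$

**Lemma A.3 (Derivatives and increments).** *For $k\ge0$, $\nabla m^{(k)}=\sigma B_k$ and $m^{(k+1)}=\sigma\,\delta G_k$. If $\|\sigma B_k\|$ and $\|\sigma G_k\|$ are finite, then for $t\ge0$*
$$I_k(t):=\|m^{(k)}-L_tm^{(k)}\|^2=2\int_0^t\big(\sigma G_k,(I-T_{t'})(\sigma B_k)\big)\,dt'.\tag{3}$$

*Proof.* Put $g_k=e^\tau m^{(k)}$. Then $g_0=v$, $g_1=\delta H$ and $g_{k+1}=\dot g_k-g_k$. Lemma A.1 and induction give $\nabla g_k=B_k$ and $g_{k+1}=\delta G_k$.

For $s\le u$, regard $m_s^{(k)}$ as a function of $y_u$. Its gradient is $(\sigma B_k)_sR_{s,u}$. By (1),
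$$\mathbb E\langle m_u^{(k+1)},m_u^{(k)}-m_s^{(k)}\rangle=\mathbb E\big\langle(\sigma G_k)_u,(\sigma B_k)_u-(\sigma B_k)_sR_{s,u}\big\rangle.\tag{4}$$
The left side is $\frac12\partial_u\mathbb E|m_u^{(k)}-m_s^{(k)}|^2$. Integrate over $u\in[s,s+t]$ and $s\in\mathbb R$. ∎

### A.3 Upper bounds of every order

**Proposition A.4.** *For integers $k\ge1$ and all $t,h>0$,*
$$I_k(t)\lesssim t\mathcal M_{2k},\qquad \|(I-L_h)^{k+1}m\|^2\lesssim h^{2k+1}\mathcal M_{2k}.$$

*Proof.* Give the monomial $H^{(j_1)}\cdots H^{(j_n)}$ the degree $\sum_i(j_i+1)$. Write $\|P\|_w^2=\int w\,\mathbb E|P|^2d\tau$ and $M_k=\int(1+\lambda^{2k})\,d\omega_w$. We show by induction on $k$ that
$$\|P\|_w^2\lesssim M_k\quad\text{for every monomial }P\text{ of degree at most }k+1.\tag{5}$$
The case $k=0$ is trivial. Let $k\ge1$. Degrees at most $k$ are covered by induction, since $M_{k-1}\le2M_k$. For $0\le j\le k$ set
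$$p_j=\frac{2k+2}{j+1},\qquad N_j=\int w\,\mathbb E\|H^{(j)}\|_{S_{p_j}}^{p_j}\,d\tau<\infty,$$
where $S_p$ denotes the Schatten norm. Thus $N_0\le M_k$ and $N_k=\|H^{(k)}\|_w^2$.

*Step 1: interpolation.* Fix $1\le j<k$, and let $p=p_j>2$ and $g(q)=|q|^{p-2}q$. Let $(q_i,e_i)$ be the eigenpairs of $H^{(j)}$, and put $a_i=|H^{(j-1)}e_i|$ and $b_i=|H^{(j+1)}e_i|$. Apply (2) to $\operatorname{tr}[H^{(j-1)}g(H^{(j)})]$. Since
$$0\le g[q_i,q_l]\le(p-1)(|q_i|^{p-2}+|q_l|^{p-2}),$$
Cauchy–Schwarz in each row gives
$$N_j\le\int w\,\mathbb E\sum_i\big(2(p-1)|q_i|^{p-2}a_ib_i+2|q_i|^{p-1}a_i\big)\,d\tau .$$
We have $\frac{p-2}p+\frac1{p_{j-1}}+\frac1{p_{j+1}}=1$ and $2<p<p_{j-1}$. For any $\theta>0$, Young's inequality bounds each summand by
$$\tfrac12|q_i|^p+\tfrac\theta2\,b_i^{p_{j+1}}+C_\theta\big(a_i^{p_{j-1}}+a_i^2\big).$$
For symmetric $P$ and $\nu\ge2$, Jensen's inequality gives $\sum_i|Pe_i|^\nu\le\|P\|_{S_\nu}^\nu$. Also $\|H^{(j-1)}\|_w^2\lesssim M_k$. Hence
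$$N_j\le\theta N_{j+1}+C_\theta(N_{j-1}+M_k).$$
Starting from $N_0\le M_k$, induction on $j$ absorbs the term $N_{j-1}$. This gives $N_j\le\theta N_{j+1}+C_\theta M_k$ for all $\theta>0$ and $j<k$. Therefore
$$\max_{j<k}N_j\le\theta N_k+C_\theta M_k\quad\text{for every }\theta>0.\tag{6}$$

A monomial $P$ of degree $k+1$ with at least two factors has all $j_i<k$ and $\sum_i1/p_{j_i}=1/2$. By Hölder's inequality, $\|P\|_w^2\le\max_{j<k}N_j$.

*Step 2: energy.* Since $k\ge1$, the entries of $g_k=\delta G_{k-1}$ lie in $\mathcal A$. By (1) and $g_{k+1}=\dot g_k-g_k$,
$$\mathbb E\langle G_k,B_k\rangle=\mathbb E\langle g_{k+1},g_k\rangle=\tfrac12\tfrac d{d\tau}\mathbb E|g_k|^2-\mathbb E|g_k|^2 .$$
So (2) gives
$$\int w\,\mathbb E\langle G_k,B_k\rangle\,d\tau=\int\big(-\tfrac12w'-w\big)\mathbb E|g_k|^2\,d\tau\le0.\tag{7}$$
By their recursions, $G_k=H^{(k)}+P$ and $B_k=H^{(k)}+P'$. Here $P$ and $P'$ are fixed combinations of the monomials of degree at most $k+1$ other than $H^{(k)}$. Expanding (7) and using Step 1,
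$$N_k\lesssim\|P\|_w^2+\|P'\|_w^2\lesssim\theta N_k+C_\theta M_k .$$
A small $\theta$ gives $N_k\lesssim M_k$. Together with (6), this proves (5).

*Step 3: increments.* Letting $\eta\downarrow0$ in (5) gives $\|\sigma B_k\|^2+\|\sigma G_k\|^2\lesssim\mathcal M_{2k}$. Since $T_t$ is a contraction, (3) yields $I_k(t)\lesssim t\mathcal M_{2k}$. Finally,
$$(I-L_h)^{k+1}m=\int_{[0,h]^k}L_{t_1+\dots+t_k}(I-L_h)m^{(k)}\,dt_1\cdots dt_k,$$
whose squared norm is at most $h^{2k}I_k(h)$. ∎

### A.4 Upper bounds for heavy spectral tails

**Proposition A.5.** *Let $0<h\le1$ and $z=h(1+\lambda)$. Put $\Psi_1=\int\min(1,z)\,d\omega$ and $\Psi_2=\int\min(z,z^2)\,d\omega$. Then*
$$\|(I-L_h)m\|^2\lesssim h\Psi_1,\qquad \|(I-L_h)^2m\|^2\lesssim h\Psi_2 .$$

*Proof.* Put $c=1/h$ and $\mathcal Q_t(U)=(U,(I-T_t)U)$. This quadratic form satisfies $0\le\mathcal Q_t(U)\le2\|U\|^2$. By (3), $I_0(t)=2\int_0^t\mathcal Q_{t'}(\sigma H)\,dt'$.

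Lemma A.1 gives $I-R_{s,u}=\int_s^uR_{s,q}H_q\,dq$. For a symmetric matrix process $F$, with $u=s+t$, we thus have
$$\mathcal Q_t(\sigma F)=\tfrac12\|(I-L_t)(\sigma F)\|^2+\Xi_t(F),\qquad \Xi_t(F)=\int\sigma_s\sigma_u\,\mathbb E\int_s^u\operatorname{tr}[F_uF_sR_{s,q}H_q]\,dq\,ds.\tag{8}$$
All lags below are at most $2$, so the values of $\sigma$ at these times are comparable. Note also that $h^2S\lesssim\min(\Psi_1,\Psi_2)$.

*First bound.* Let $t\le h$, $Q=(I+hH)^{-1}$ and $F=HQ$, so that $0\preceq F\preceq cI$ and $\partial_lF=Q(\partial_lH)Q$. Lemma A.1 gives
$$\dot F=AF-N+2FQ-2F^2,\qquad N=2h\sum_lQ(\partial_lH)Q(\partial_lH)Q\succeq0 .$$
Take $\Gamma$ from Lemma A.2 with $\chi(\lambda)=\lambda/(1+h\lambda)$. Then $|\nabla F|^2\le\Gamma$ and $c\operatorname{tr}N\le2\Gamma$. The function $\gamma=\mathbb E[\Gamma+\operatorname{tr}F^2+\operatorname{tr}F^3]$ satisfies
$$\int\sigma^2\gamma\,d\tau\lesssim\int(1+\min(\lambda,c))\,d\omega\lesssim c\Psi_1 .$$
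Pair $\dot F_u$ with $F_u-F_s$, use (1) and $\|R_{s,u}\|_{\rm op}\le1$, and drop the nonpositive terms:
$$\tfrac12\partial_u\mathbb E|F_u-F_s|^2\le\mathbb E\big[|\nabla F_u|^2+|\nabla F_u||\nabla F_s|+c\operatorname{tr}N_u+2|F_u|^2+2\langle F_u^2,F_s\rangle\big]\lesssim\gamma_u+\gamma_s .$$
Integrating gives $\|(I-L_t)(\sigma F)\|^2\lesssim tc\Psi_1+t^2S\lesssim\Psi_1$. Next,
$$|\operatorname{tr}[F_uF_sR_{s,q}H_q]|\le\operatorname{tr}F_u^3+\operatorname{tr}F_s^3+\operatorname{tr}(H_q^{\le c})^3+c^2\operatorname{tr}H_q^{>c},$$
so $|\Xi_t(F)|\lesssim tc\Psi_1\le\Psi_1$. Moreover $\|\sigma(H-F)\|^2=\int(\frac{h\lambda}{1+h\lambda})^2d\omega\le\Psi_1$. Hence
$$\mathcal Q_t(\sigma H)\le2\mathcal Q_t(\sigma F)+4\|\sigma(H-F)\|^2\lesssim\Psi_1,$$
which gives $I_0(h)\lesssim h\Psi_1$.

*Second bound.* We may assume $\Psi_2<\infty$, so that $\beta=\int\lambda\,d\omega<\infty$. By (1),
$$\mathbb E|\delta H|^2=\mathbb E\langle H,B_1\rangle=\mathbb E\operatorname{tr}[H\dot H+H^3-H^2].$$
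Integrate against $w$. By (2), the first and third terms contribute $\int(-\frac12w'-w)\mathbb E\operatorname{tr}H^2\,d\tau$. This tends to $0$ as $\eta\downarrow0$, by dominated convergence. Thus $\|\dot m\|^2=\beta$.

By (4), $\mathcal Q_t(\sigma H)=(\dot m,m-L_tm)\le t\beta$. So (8) becomes
$$\tfrac12\|(I-L_t)(\sigma H)\|^2+\big[t\beta-\mathcal Q_t(\sigma H)\big]=t\beta-\Xi_t(H),\tag{9}$$
and both terms on the left are nonnegative.

Now let $t\le2h$. Redefine $F=\min(H,c)$ spectrally, and put $K=H-F$. The map $H\mapsto F$ is 1-Lipschitz in Frobenius norm. Directly from the definition of $\Psi_2$,
$$\int\sigma^2\,\mathbb E\operatorname{tr}(H^{>c})^3d\tau\le c\Psi_2,\qquad \int\sigma^2\,\mathbb E\operatorname{tr}[F^3+F^4+c^3K]\,d\tau\lesssim c^2\Psi_2.\tag{10}$$
Set $V=\sup_{t\le2h}\int\sigma_s^2\,\mathbb E|H_{s+t}-H_s|^2ds$, which is $O(S)$ and hence finite. We transform $\Xi_t(H)$ into $t\beta$ in five steps, using Hölder's inequality and (10) each time.

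1. Replace the three factors $H$ by $F$. Each discarded term has a factor $K$, so it is at most a constant times the sum of $\operatorname{tr}(H^{>c})^3$ at the three times. The error is $O(tc\Psi_2)$.
2. Replace $R_{s,q}$ by $I$, using $I-R_{s,q}=\int_s^qR_{s,q'}(F+K)_{q'}\,dq'$. The error is $O(t^2c^2\Psi_2)$.
3. Replace $\sigma_s\sigma_u$ by $\sigma_s^2$. The error is $O(t^2c^2\Psi_2)$.
4. Replace $F_u$ and $F_q$ by $F_s$, with Hölder exponents $(2,4,4)$. The error is $O(tc\sqrt{\Psi_2V})$.
5. Replace $\operatorname{tr}F_s^3$ by $\operatorname{tr}H_s^3$. The error is $O(tc\Psi_2)$.

Since $tc\le2$, the right side of (9) is $O(\Psi_2+\sqrt{\Psi_2V})$. The first term on the left then gives $V\lesssim h^2S+\Psi_2+\sqrt{\Psi_2V}$, so $V\lesssim\Psi_2$. The second gives $\mathcal Q_t(\sigma H)=t\beta+O(\Psi_2)$. Thus $I_0(t)=t^2\beta+O(h\Psi_2)$ for $t\le2h$. By the parallelogram law,
$$\|(I-L_h)^2m\|^2=4I_0(h)-I_0(2h)=O(h\Psi_2).\qquad∎$$

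### A.5 Proof of Theorem 3.1

*Proof of (ii) and (iii).* We have $\mathrm{Err}^{\rm poly}(h)=\|(I-L_h)^rm\|^2$, and each extra factor $I-L_h$ costs at most a factor $4$. Proposition A.4 therefore gives $\mathcal R^{\rm poly}_\alpha\lesssim\mathcal M_\alpha$ for even $\alpha$. For $\alpha=1$, use Proposition A.5 with $\Psi_1\le h\mathcal M_1$.

For the remaining exponents, note that $\omega\{z>x\}\lesssim\mathcal T_\alpha h^\alpha x^{-\alpha}$ for all $x>0$. Integrating this tail gives $\Psi_1\lesssim h^\alpha\mathcal T_\alpha$ if $\alpha<1$, and $\Psi_2\lesssim h^\alpha\mathcal T_\alpha$ if $1<\alpha<2$. Also $\mathcal T_\alpha\le3\mathcal M_\alpha$.

It remains to compare the classes. Both *leap* and *net* lie in *any*, and *poly* lies in *leap* once $W\ge2^r$. For *net*, fix a smooth probability density $\varrho$ with compact support in $(0,1)$. Average the *poly* predictor with step $ah$ against $\varrho(a)\,da$. By Jensen's inequality, the resulting error is at most $\sup_{0<a\le1}\mathrm{Err}^{\rm poly}(ah)$. Since $m_s=e^{-s}\dot y_s$,
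$$\int\varrho(a)\,m_{\tau-jah}\,da=\frac{\sigma}{jh}\int\partial_a\big[\varrho(a)e^{jah}\big]\,y_{\tau-jah}\,da .$$
Each $y_{\tau-jah}$ is a 1-Lipschitz function of $y_\tau=x_\tau/\sigma$. The averaged predictor is therefore a $(W_0(r)/h)$-Lipschitz function of $x_\tau$ for a suitable $W_0(r)\ge2^r$. Hence $\mathcal R^{\rm net}_\alpha\le\mathcal R_\alpha^{\rm poly}$. ∎

*Proof of (i).* Fix $w$, and put $W'=e^rW$. Let $K\ge4W$ be a constant chosen below. Take
$$c\ge2K,\qquad b=\frac c{4rW'},\qquad h\in[K/c,\,2K/c].$$
Let $\chi$ be smooth, nondecreasing and $(2/c)$-Lipschitz, with $\chi=0$ on $[0,c]$ and $\chi=1$ on $[2c,\infty)$. Put $F=\chi(H)$.

*Step 1: the test field.* For a row $f$ of $F$, we have $\partial_l\delta f=\delta(\partial_lf)+((I-H)f)_l$. Two applications of (1) give
$$\mathbb E(\delta f)^2=\mathbb E\sum_{j,l}\partial_jf_l\,\partial_lf_j+\mathbb E\langle f,(I-H)f\rangle\le\mathbb E|\nabla f|^2+\mathbb E|f|^2 .$$
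Summing over rows and using Lemma A.2,
$$\int w\,\mathbb E|\delta F|^2d\tau\le\Big(\frac4c+\frac1{c^2}\Big)\Omega_w(c)\le\frac5c\,\Omega_w(c).\tag{11}$$

*Step 2: testing a predictor.* Let $\hat m$ be the output at time $\tau$ of some $\Phi$ in *any*. Mollification preserves the class and approximates $\Phi$ uniformly, so we may take $\Phi$ smooth. With $s_j=\tau-jh$, the chain rule gives
$$\nabla(\hat m/\sigma)=\Phi_0+\sum_{j=1}^r\Phi_jH_{s_j}R_{s_j,\tau},\qquad \|\Phi_0\|_{\rm op}\le W/h,\quad\|\Phi_j\|_{\rm op}\le W'.$$
Splitting each $H_{s_j}$ at $b$, this equals $U+\sum_j\Phi_jH_{s_j}^{>b}R_{s_j,\tau}$ with $\|U\|_{\rm op}\le W/h+rW'b\le c/2$.

Put $\zeta_j=|H_{s_j}^{>b}R_{s_j,\tau}F_\tau^{1/2}|$. Since $\langle H,F\rangle\ge c\operatorname{tr}F$, identity (1) yields
$$\mathbb E\Big\langle\frac{m-\hat m}\sigma,\delta F\Big\rangle\ge\mathbb E\Big[\frac c2\operatorname{tr}F-W'\sqrt{\operatorname{tr}F}\sum_j\zeta_j\Big]\ge\frac c4\,\mathbb E\operatorname{tr}F-\frac{rW'^2}c\sum_j\mathbb E\zeta_j^2.\tag{12}$$
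The right side does not depend on $\Phi$.

*Step 3: damping of earlier outputs.* For a matrix $P$ that does not depend on $u$, Lemma A.1 gives $\partial_u|PR_{s,u}|^2=-2|PR_{s,u}H_u^{1/2}|^2$. As $F\preceq H/c$, every trajectory satisfies
$$\int_s^\infty|H_s^{>b}R_{s,u}F_u^{1/2}|^2\,du\le\frac{|H_s^{>b}|^2}{2c}.$$
Substitute $s=\tau-jh$ and $u=\tau$, and use $w(\tau)\le e^{2r}w(s)$. This gives
$$\frac cK\int_{K/c}^{2K/c}\!\int w\,\mathbb E\zeta_j^2\,d\tau\,dh\le\frac{e^{2r}}{2K}\,\Omega_w(b).$$
Choose $h$ at which $\sum_j\int w\,\mathbb E\zeta_j^2\,d\tau$ is at most its average. Apply Cauchy–Schwarz to the left side of (12), take the infimum over $\Phi$, and integrate against $w\le\sigma^2$. With (11), we obtain
$$\Big(\frac{5\,\Omega_w(c)}c\,\mathrm{Err}^{\rm any}(h)\Big)^{1/2}\ge\frac c4\int w\,\mathbb E\operatorname{tr}F\,d\tau-\frac{C_1}{Kc}\,\Omega_w(b),\tag{13}$$
where $C_1=r^2W'^2e^{2r}$.

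*Step 4: choice of scale.* Let $\Lambda=\sup_{c'>0}c'^\alpha\Omega_w(c')$. It is finite because $w$ is integrable and the moments of $H$ are bounded. We may assume $\Lambda>0$. Choose $c>0$ with $(2c)^\alpha\Omega_w(2c)\ge\Lambda/2$. If $c<2K$, then $\Lambda\le(4K)^\alpha S$.

Otherwise Steps 1–3 apply. Put $a=4^{1/\alpha}$. Then $\Omega_w(2c)-\Omega_w(2ac)\ge\Lambda(2c)^{-\alpha}/4$, so
$$\frac c4\int w\,\mathbb E\operatorname{tr}F\,d\tau\ge\frac c4\cdot\frac{\Omega_w(2c)-\Omega_w(2ac)}{(2ac)^2}\ge\kappa\Lambda c^{-1-\alpha},$$
with $\kappa>0$ depending only on $\alpha$. Also $\Omega_w(b)\le\Lambda(4rW')^\alpha c^{-\alpha}$ and $\Omega_w(c)\le\Lambda c^{-\alpha}$.

Take $K=\max\{4W,\,2C_1(4rW')^\alpha/\kappa\}$, which depends only on $\alpha$, $r$ and $W$. Then (13) gives
$$\mathrm{Err}^{\rm any}(h)\ge\frac{\kappa^2}{20}\,\Lambda c^{-1-\alpha}\ge\frac{\kappa^2}{20}\,\Lambda\Big(\frac h{2K}\Big)^{1+\alpha}.$$
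In both cases $\Lambda\lesssim\mathcal R^{\rm any}_\alpha$, uniformly in $\eta$. Let $\eta\downarrow0$. ∎

### A.6 Proofs of the corollaries and examples

*Proof of Corollary 3.2.* The first claim combines (i) and (iii). For the second, it suffices to show $\mathcal M_\alpha\lesssim\mathcal T_\alpha\log(2d)+\rho^2e^{-d}$. Eigenvalues up to $16d$ contribute at most a constant times
$$S+\int_1^{16d}c^{\alpha-1}\Omega(c)\,dc\lesssim\mathcal T_\alpha\log(2d).$$
For larger eigenvalues, $\operatorname{tr}H\le\mathbb E[|Z|^2\mid Y]$ gives $\mathbb Ee^{\operatorname{tr}H/4}\le2^{d/2}$. Hence
$$\mathbb E\big[(\operatorname{tr}H)^{\alpha+2}\mathbf 1_{\operatorname{tr}H>16d}\big]\lesssim2^{d/2}e^{-2d}\le e^{-d}.$$
Since $\operatorname{tr}H\le\rho^2/\sigma^2$, only $\sigma\le\rho$ contributes, and $\int_{\sigma\le\rho}\sigma^2d\tau=\rho^2/2$. ∎

*Proof of Corollary 3.3.* Statement 1 implies 2 with $W=2^r$. Statement 2 implies 3 by (i) and $\mathcal M_\alpha\lesssim\mathcal T_{\alpha+1}$. Statement 3 implies 1 by (ii), applied with any even exponent above $\alpha$. ∎

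*Proof of Corollary 3.4.* Split $J$ into intervals $J_i=[\tau_i,\tau_i+\ell]$ with $\ell=T/n$. Let $f=m^{(k)}$, with mean $\bar f_i$ on $J_i$. Let $P_i$ be the polynomial with $P_i^{(k)}=\bar f_i$ that agrees with $m$ to order $k-1$ at $\tau_i$. Then
$$\sup_{J_i}|m-P_i|^2\le\ell^{2k-1}\int_{J_i}|f-\bar f_i|^2=\ell^{2k-2}\iint_{s<u,\ s,u\in J_i}|f_u-f_s|^2 .$$
By Proposition A.4, the expected sum over $i$ is at most $\ell^{2k-2}\int_0^\ell I_k(t)\,dt\lesssim\ell^{2k}\mathcal M_{2k}$.

Let $\mathcal S$ be spanned by the points $x_{\tau_i}$ and the coefficients of the $P_i$. On $J_i$,
$$x_\tau=e^{\tau_i-\tau}x_{\tau_i}+\int_{\tau_i}^\tau e^{s-\tau}m_s\,ds,$$
so $\operatorname{dist}(x_\tau,\mathcal S)\le\ell\sup_{J_i}|m-P_i|$. Square, integrate and sum. ∎

*Proof of Proposition 4.1.* (a) The density $p_\tau$ is a convolution of log-concave laws, hence log-concave. So $H=I+\nabla^2\log p_\tau\preceq I$.

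(b) Put $s^2=\sigma^2+\sigma_0^2$ and $u_{ij}=(\mu_i-\mu_j)/s$, and let $q_i$ be the posterior component weights. Then
$$H=\frac{\sigma_0^2}{s^2}I+\frac{\sigma^2}{2s^2}\sum_{i,j}q_iq_ju_{ij}u_{ij}^\top .$$
Let $L=16\log(e/\pi_{\min})$. Then $H\preceq LI+P$, where $P=\sum_{|u_{ij}|^2>L}q_iq_ju_{ij}u_{ij}^\top$. With $p=\alpha+2$, Weyl's and Jensen's inequalities give
$$\operatorname{tr}H^p\le(2L)^\alpha\operatorname{tr}H^2+2^p\sum_{|u_{ij}|^2>L}q_iq_j|u_{ij}|^{2p}.$$
Moreover,
$$\mathbb Eq_iq_j\le\mathbb E\sqrt{q_iq_j}=\sqrt{\pi_i\pi_j}\,e^{-|u_{ij}|^2/8}\le\frac{\pi_i\pi_j}{\pi_{\min}}\,e^{-|u_{ij}|^2/8}.$$
Since $\sigma^2|d\tau|=s\,|ds|$, the expectation of the last sum integrates against $\sigma^2d\tau$ to at most
$$\frac1{\pi_{\min}}\sum_{i,j}\pi_i\pi_j|\mu_i-\mu_j|^2\int_{\sqrt L}^\infty u^{2p-3}e^{-u^2/8}\,du\lesssim\frac{Se^{-L/16}}{\pi_{\min}}\le S .$$
Thus $\mathcal M_\alpha\lesssim SL^\alpha$.

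(c) The interval contributes mass $\Delta/2$ to $\omega$. Eigenvalues at most $c$ account for at most $c\int\sigma^2\mathbb E\operatorname{tr}H\,d\tau\le c\ell S$ of this mass, where the integral is over the interval. Taking $c=\Delta/(4\ell S)$ gives $\Omega(c)\ge\Delta/4$. ∎
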